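# Lower Bounds on Lyapunov-like Certificates for Optimal Power Flow with Exact Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov-like function and a family of monotone paths can certify that a non-convex problem has an exact relaxation and no genuine local optimum. Zhou and Low found a quadratic function and straight paths for a class of radial optimal power flow (OPF) problems, and asked about meshed networks. We study how far this extends when costs are convex and increasing and injections have no lower bounds. For a line with resistance $r$ and reactance $x$, let $\mu=\arctan\min(r/x,x/r)$. There is no spurious local optimum if line angles are at most $\pi/2+\mu$ on a tree, or at most $\mu$ on a meshed network with fixed voltage magnitudes and no winding. The first threshold is sharp for all $r,x>0$, and the second is sharp when $x/r>2+\sqrt3$. Arbitrarily close above these sharp thresholds, certificates can require exponentially long paths and their existence is PSPACE-hard to decide, although the relaxations are exact. These instances use nonsmooth, nonseparable costs. We also give a four-bus ring with a nonsmooth separable cost, exact semidefinite relaxation and no spurious local optimum, for which that relaxation has certificates but none with a real-analytic function.

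## I. Introduction

Convex relaxations and local algorithms often succeed on the same non-convex problems. Zhou and Low [1] explain this through a single certificate. Each relaxed point is joined to the feasible set by a path along which neither the cost nor a Lyapunov-like function increases. They also prove a converse, which guarantees a certificate but does not say that it is simple. In this paper we prove lower bounds on such certificates for OPF, their main application.

### A. Related Works

The second-order cone relaxation of radial OPF is exact for increasing costs when injections have no lower bounds [2]. Under an additional limit on line currents, Theorem 5 of [1] shows that every local optimum is global. Its certificate has a quadratic function, and each of its paths is one segment. Finding similar certificates for meshed networks is left open there. Angle conditions for exactness on trees are studied in [3].

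OPF is known to have spurious local optima [4], [5] and disconnected feasible sets [6], and its feasibility problem is NP-hard [7], [8]. In our instances the optimum is known and the relaxation is exact, so the difficulty lies entirely in the certificate.

For differential equations, polynomial or analytic Lyapunov functions may fail to exist [9]–[11], or may need exponential degree [12]. Those results concern a prescribed flow. Here the paths may be chosen together with the function, and a lower bound must defeat every choice.

We borrow several ideas. Lemma 1 extends the shortest-path construction of [1]. Section IV uses the standard device of convexifying a function by adding a quadratic that vanishes on the feasible set. The chain in Section V-A is a variant of Nesterov's Chebyshev–Rosenbrock function [13]. Section V-B reduces from [14], and Section V-C examines a leading Taylor term, as does [10].

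### B. Contribution

We first give angle limits under which OPF has no spurious local optimum (Theorem 1). On trees with a common lower voltage bound, this more than doubles the squared current allowed in [1].

We then construct stars and meshed networks whose limits exceed these by an arbitrarily small amount. Every $C^2$ function on a cube, suitably scaled, appears in their landscapes for some convex increasing cost with exact relaxation (Theorem 2). These networks yield three lower bounds, all with nonsmooth costs.

- On $n+O(1)$ buses, a certificate can exist while every certificate has a path of length $\Omega(2^n)$. These instances have pseudo local optima. For nearby instances with no spurious local optimum, short paths force an arbitrarily ill-conditioned Lyapunov-like function (Theorem 3).
- Deciding whether a certificate exists is PSPACE-hard (Theorem 4).
- For the semidefinite relaxation of a four-bus ring with no spurious local optimum, no certificate has a polynomial or real-analytic function (Theorem 5).

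The costs in Theorems 2–4 couple different buses. The cost in Theorem 5 is a sum of bus costs.

### C. Background for Power Systems

The radial threshold exceeds $90^\circ$, far outside normal operation. The meshed threshold is smaller by exactly $90^\circ$, and is about $6^\circ$ when reactance is ten times resistance. Our meshed instances satisfy every hypothesis of [1, Theorem 5] except that the graph is a tree. All their line angles can be made arbitrarily small by taking the lines sufficiently inductive.

## II. Preliminaries

Let $\mathcal X$ be compact, let $\hat{\mathcal X}\supseteq\mathcal X$ be compact and convex, and let $f$ be convex and finite on the ambient space. The relaxation is *exact* if every minimizer of $f$ over $\hat{\mathcal X}$ lies in $\mathcal X$.

A local optimum on $\mathcal X$ is *spurious* if it is not global. A spurious local optimum is *pseudo* if a path of constant cost in $\mathcal X$ joins it to a point that is not a local optimum. Otherwise it is *genuine*.

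**Definition 1** (Condition (C) of [1]). A *certificate* consists of a continuous function $V:\hat{\mathcal X}\to[0,\infty)$ with zero set $\mathcal X$, and a uniformly equicontinuous family of paths $h_x:[0,1]\to\hat{\mathcal X}$ indexed by $x\in\hat{\mathcal X}\setminus\mathcal X$, such that

- $h_x(0)=x$, $h_x(1)\in\mathcal X$ and $f(h_x(1))<f(x)$;
- $f\circ h_x$ and $V\circ h_x$ are non-increasing.

By [1, Theorem 1], a certificate implies exactness and excludes genuine local optima.

We write $a^{\mathsf H}$ for the complex conjugate of $a$. Each line $jk$ of a connected network has an impedance $z_{jk}=1/y_{jk}$ with argument $\alpha_{jk}\in(0,\pi/2)$. Put
$$\mu_{jk}=\min(\alpha_{jk},\pi/2-\alpha_{jk}).$$
The variable is $x=(v,W)$, with a real $v_j$ for each bus and a complex $W_{jk}=W_{kj}^{\mathsf H}$ for each line. Injections and squared currents are
$$s_j=p_j+\mathbf iq_j=\sum_{k\sim j}y_{jk}^{\mathsf H}(v_j-W_{jk}),\qquad \ell_{jk}=|y_{jk}|^2(v_j+v_k-2\operatorname{Re}W_{jk}).\tag{1}$$
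The constraints are
$$0<\underline v_j\le v_j\le\overline v_j<\infty,\qquad s_j\le\overline s_j,\qquad \ell_{jk}\le\overline\ell_{jk},\tag{2}$$
where the bounds on $p_j$ and $q_j$ may be $+\infty$.

The feasible set $\mathcal X$ consists of the points satisfying (2) for which $v_j=|E_j|^2$ and $W_{jk}=E_jE_k^{\mathsf H}$ for some complex voltages $E_j$. The semidefinite relaxation $\hat{\mathcal X}_{\rm sdp}$ keeps (2) and requires $(v,W)$ to be entries of a positive semidefinite matrix. The cone relaxation $\hat{\mathcal X}_{\rm soc}$ keeps (2) and requires $|W_{jk}|^2\le v_jv_k$. Thus
$$\mathcal X\subseteq\hat{\mathcal X}_{\rm sdp}\subseteq\hat{\mathcal X}_{\rm soc}.$$
On trees the relaxations coincide, and the model is affinely equivalent to that of [1]; see [15]. Lengths are Euclidean in $(v,W)$.

On $\mathcal X$, let $\theta_{jk}=\arg W_{jk}\in(-\pi,\pi]$. When magnitudes are fixed, a current limit is equivalent to an *angle limit* $|\theta_{jk}|\le\overline\theta_{jk}$.

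**Definition 2.** A cost $f(s)$ is *admissible* if it is finite and convex, and increases in every $p_j$ and $q_j$ with slope at least some positive constant.

## III. Sufficient Conditions

### A. Ruling Out Spurious Local Optima

**Theorem 1.** Let $f(s)$ be convex and non-decreasing, and strictly increasing in at least one of $p_j,q_j$ at each bus. There is no spurious local optimum in either of the following cases.

(a) The network is a tree, and $|\theta_{jk}|\le\pi/2+\mu_{jk}$ on $\mathcal X$ for every line. This angle bound holds whenever
$$|z_{jk}|^2\,\overline\ell_{jk}\le\underline v_j+\underline v_k+2\sqrt{\underline v_j\underline v_k}\,\sin\mu_{jk}.\tag{3}$$

(b) Voltage magnitudes are fixed, $\overline\theta_{jk}\le\mu_{jk}$ for every line, and the angle limits sum to less than $2\pi$ around every simple cycle.

The corresponding assumption in [1] has only $\underline v_j$ on the right of (3). Part (b) is an elementary convexity observation of a known kind; see the discussion of equation (12) in [3].

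*Proof.* By (1), the active and reactive flows at both ends of a line, and its squared current, each have the form
$$(\text{linear in }v)-c\operatorname{Re}(W_{jk}e^{\mathbf i\phi}),\qquad c>0,\quad|\phi|\le\pi/2-\mu_{jk}.\tag{4}$$

(a) Condition (3) gives $\cos\theta_{jk}\ge-\sin\mu_{jk}$, which is the angle bound.

Suppose $\theta_{jk}\ge\pi/2$ at a feasible point. Then $\theta_{jk}+\phi\in(0,\pi]$, so decreasing $\theta_{jk}$ slightly reduces all five quantities (4) strictly. On a tree this can be done without affecting other lines, so the point is not a local optimum. The case $\theta_{jk}\le-\pi/2$ is symmetric.

Hence all local optima, including the global ones, have $\operatorname{Re}W_{jk}>0$ on every line. On this part of $\mathcal X$, use the coordinates $(v,\operatorname{Im}W)$. The function
$$\operatorname{Re}W_{jk}=\sqrt{v_jv_k-(\operatorname{Im}W_{jk})^2}$$
is concave on its convex domain. Since $\cos\phi>0$, every quantity (4) is convex. The restricted problem is therefore convex, and its local optima are global.

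(b) The line angles sum to a multiple of $2\pi$ around each simple cycle, and hence to zero. These constraints are linear. Each quantity (4) is convex in $\theta_{jk}$ because $|\theta_{jk}+\phi|\le\pi/2$. So the problem is convex in the angles. ∎

### B. Existence of Certificates

The converse theorem of [1] assumes an analytic cost and excludes pseudo local optima. We need the following extension to show that our instances have certificates.

**Lemma 1.** Let $\mathcal X$ and $f$ be semialgebraic. Suppose $f$ has a unique minimizer $x^*$ over $\hat{\mathcal X}$, and $x^*\in\mathcal X$. If there is no genuine local optimum, then a certificate exists.

*Proof.* We use three standard facts [16], [17, Theorem 6.10].

- The costs of local optima form a countable semialgebraic set, and hence a finite set.
- By curve selection, each point of $\mathcal X$ that is not a local optimum starts arbitrarily short arcs in $\mathcal X$ of strictly decreasing cost.
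- A compact semialgebraic set has finitely many components, and points in the same component are joined within it by paths of uniformly bounded length.

*Definition of $V$.* Let $D=\operatorname{diam}\hat{\mathcal X}$ and $a_0=f(x^*)$. Let $a_1<\dots<a_m$ be the costs of spurious local optima. For $i\ge1$, put $\mathcal P_i=\mathcal X\cap\{f=a_i\}$ and $b_i=(a_{i-1}+a_i)/2$. Each component of $\mathcal P_i$ contains a point that is not a local optimum. Choose one from each component to form a finite set $Z_i$.

For $x\in\mathcal P_i$ and $b\in[b_i,a_i]$, let $x[b]=x^*+\lambda(x-x^*)$ be the unique point of cost $b$ on the segment $[x^*,x]$. These points form a compact set $\mathcal K_i$.

The maps $x\mapsto x[b]$ are uniformly Lipschitz. Indeed, let $x,x'\in\mathcal P_i$ have parameters $\lambda\ge\lambda'$, and let $M$ be a Lipschitz constant of $f$ on $\hat{\mathcal X}$. Convexity gives
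$$\frac{\lambda}{\lambda'}(b-a_0)\le f(x^*+\lambda(x'-x^*))-a_0\le b-a_0+M\|x-x'\|,$$
so $\lambda-\lambda'\le M\|x-x'\|/(b_i-a_0)$.

Call a rectifiable path in $\hat{\mathcal X}$ *low-ending* if its minimum cost is attained at its end. Let $V_0(x)$ be the infimum of the length $L(h)$ over low-ending paths from $x$ to $\mathcal X$. The segment to $x^*$ shows that $V_0\le D$.

If $x\to e\in Z_i$, then $V_0(x)\to0$, since we may go straight to $e$ and then follow a short decreasing arc. We can therefore choose continuous, strictly decreasing functions $T_i$ on $[b_i,a_i]$ with
$$T_i(a_i)=0,\qquad T_i(b_i)>D,\qquad T_i(b)\ge V_0(e[b])\quad(e\in Z_i).$$
Let $V_i(x)$ be the infimum of $L(h)+T_i(f(h(1)))$ over low-ending paths from $x$ to $\mathcal K_i$, and set $V=\min_{0\le i\le m}V_i$.

By the Arzelà–Ascoli theorem and lower semicontinuity of length, each $V_i$ is lower semicontinuous and is attained when finite. In particular, $V$ vanishes exactly on $\mathcal X$.

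*Continuity.* Take a path attaining $V(x)$. Unless it ends at $x^*$, it can be extended to a strictly lower cost with an arbitrarily small increase in value:

- If it attains $V_i$ with $i\ge1$, its final cost exceeds $b_i$, because $T_i(b_i)>D$. Move toward $x^*$ within $\mathcal K_i$.
- If it attains $V_0$ and ends at a spurious local optimum, regard it as ending in the corresponding $\mathcal K_i$ and do the same.
- Otherwise append a short decreasing arc.

For $x'$ near $x$, prefixing the segment $[x',x]$ keeps the resulting path low-ending. So $V$ is also upper semicontinuous.

*Minimizing paths.* Let $h$ attain $V(x)$ and have constant speed. Wherever $f(h(t))>f(h(1))$, the path is locally straight, since otherwise a short chord would improve it. On each maximal interval of such times, $f\circ h$ is convex and reaches its minimum at the right end. Hence $f\circ h$ is non-increasing.

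It follows that the part of $h$ after time $t$ may be replaced by any low-ending path from $h(t)$. Therefore
$$V(h(t))=V(x)-L(h|_{[0,t]}),$$
which is non-increasing too.

*The paths $h_x$.* Follow a minimizing path. If it attains $V_0$, it reaches $\mathcal X$. Otherwise it reaches a point $x'[b]\in\mathcal K_i$ where $V=T_i(b)$.

In that case take a path $g$ of bounded length in $\mathcal P_i$ from $x'$ to $Z_i$, and follow $g(t)[b]$. Along this path $f=b$, $V_i=T_i(b)$, and $V_j=\infty$ for $j>i$. Stop at the first time that $\min_{j<i}V_j\le T_i(b)$. This time exists by lower semicontinuity and the choice of $T_i$.

Up to and including that time, $V=T_i(b)$ by continuity. The stopping point thus has a minimizing path of smaller index. After at most $m$ repetitions we reach $\mathcal X$.

If the point reached is a spurious local optimum, continue within its $\mathcal P_i$ to $Z_i$. Then, unless we are at $x^*$, append a decreasing arc of length at most one. The cost has now strictly decreased. All lengths are uniformly bounded, so constant-speed parametrization gives equicontinuity. ∎

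## IV. Landscapes Beyond the Thresholds

### A. Results

Fix $\epsilon>0$ and an impedance $z=1/y$, with angles $\alpha$ and $\mu$. In both families below, all voltage magnitudes equal one.

**The star $\mathcal S_n$.** Buses $1,\dots,n$ are joined to a hub $0$ by lines of impedance $z$. Each has the angle limit $\Theta$, where
$$\pi/2+\mu<\Theta<\min(\pi,\ \pi/2+\mu+\epsilon).$$
There are no injection bounds.

**The mesh $\mathcal M_n$.** Assume $\alpha>5\pi/12$, that is, $\operatorname{Im}z/\operatorname{Re}z>2+\sqrt3$. Choose $\gamma\in(\mu,\pi/12)$ and $\Theta\in(0,\pi/12)$ with $\gamma+\Theta<\mu+\epsilon$. Choose $K>1$ so large that
$$\chi=e^{\mathbf i\gamma}+K^{-1}e^{-\mathbf i\gamma}\quad\text{satisfies}\quad\gamma+\arg\chi>2\mu.\tag{5}$$
The buses are $A,B,C,1,\dots,n$, and the lines are as follows.

| Line | Impedance | Angle limit |
|---|---|---|
| $jA$, $1\le j\le n$ | $Kz$ | $\gamma+\Theta$ |
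| $jB$, $1\le j\le n$ | $z$ | $\gamma+\Theta$ |
| $CA$ | $\mathbf ie^{-\mathbf i\gamma}$ | $\gamma$ |
| $CB$ | $\mathbf ie^{-3\mathbf i\gamma}$ | $3\gamma$ |

The only injection bound is $q_C\le\cos\gamma+\cos3\gamma-2$.

Every simple cycle of $\mathcal M_n$ has four lines. The lines at $C$ meet the limit in Theorem 1(b), and the others exceed it by less than $\epsilon$. All limits are below $\pi/4$, so the current assumption of [1] holds.

From now on, constants may depend on these choices but not on $n$.

**Theorem 2.** For either family there is a constant $\kappa\in(0,1]$ with the following property. For each $n$ there are a compact set $Q\subset\mathcal X$ and a homeomorphism $u:Q\to[0,1]^n$ such that $Q^\circ=u^{-1}((0,1]^n)$ is open in $\mathcal X$.

Let $\omega:[0,1]^n\to[0,\infty)$ be $C^2$. Let $R\ge1$ bound $\omega$, the absolute values of its partial derivatives, and the operator norm of its Hessian. Then there is an admissible cost $f$, semialgebraic if $\omega$ is, such that:

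1. $f$ has a unique minimizer $x^*$ over $\hat{\mathcal X}_{\rm soc}$, with $x^*\in\mathcal X$ and $f(x^*)=0$;
2. $f=3n+\kappa(n/R)\,\omega\circ u$ on $Q$;
3. $x^*$ is the only local optimum outside $Q^\circ$.

Thus both relaxations are exact, and the spurious local optima correspond exactly to the local minima of $\omega$ on $(0,1]^n$.

**Corollary 1.** The angle bound in Theorem 1(a) cannot be increased for any impedance. The bound in Theorem 1(b) cannot be increased for any impedance angle $\alpha>5\pi/12$. Both statements remain true if exactness is assumed.

*Proof.* Take $n=1$ and $\omega=(u_1-1/2)^2$. ∎

### B. Proof Setup

Let $\Gamma=\{e^{\mathbf i\theta}:|\theta|\le\Theta\}$. We identify gradients on $\mathbb C=\mathbb R^2$ with complex numbers.

**Lemma 2.** In either family there are real-affine bijections $s_j\mapsto U_j\in\mathbb C$, $1\le j\le n$, with the following properties.

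(N1) $U=(U_1,\dots,U_n)$ maps $\mathcal X$ bijectively onto $\Gamma^n$. As a function of $W$, it has a Lipschitz constant independent of $n$, and so does its inverse on $\Gamma^n$.

(N2) Some affine admissible cost $f_0$ equals $\sum_j(1-\operatorname{Re}U_j)$ on $\mathcal X$. It is positive on $\hat{\mathcal X}_{\rm soc}$ except at the point $x^*\in\mathcal X$ with $U=(1,\dots,1)$.

(N3) There is a constant $\delta\in(0,\sin\Theta)$ for which the following holds. If $F:\mathbb C^n\to\mathbb R$ is convex and $C^1$, with $|\nabla_jF-e^{\mathbf i\Theta}|\le2\delta$ everywhere, then $F\circ U$ becomes admissible after adding an affine function of $s$ that vanishes on $\hat{\mathcal X}_{\rm sdp}$. For $\mathcal M_n$ this holds for every convex Lipschitz $F$.

*Proof for the star.* Let $U_j=W_{j0}$ if $\alpha\ge\pi/4$, and $U_j=W_{0j}$ otherwise. Since $s_j=y^{\mathsf H}(1-W_{j0})$, (N1) holds. A positive multiple of $\sum_{k=0}^n(p_k+q_k)$ gives (N2).

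The gradient of $F\circ U$ in $s_j$ is $-z\nabla_jF$ in the first case and $-z(\nabla_jF)^{\mathsf H}$ in the second. At $\nabla_jF=e^{\mathbf i\Theta}$, its argument is respectively $\alpha+\Theta-\pi$ or $\alpha+\pi-\Theta$. In each case this lies in $(0,\pi/2)$. For small $\delta$, the slopes at all leaves are therefore uniformly positive.

On the relaxation, $p_0+q_0$ equals an affine function of $s_1,\dots,s_n$. Adding a small positive multiple of the difference gives (N3).

*Proof for the mesh.* By (1),
$$q_C=\cos\gamma+\cos3\gamma-\operatorname{Re}(e^{-\mathbf i\gamma}W_{CA})-\operatorname{Re}(e^{-3\mathbf i\gamma}W_{CB}).$$
Its bound forces $W_{CA}=e^{\mathbf i\gamma}$ and $W_{CB}=e^{3\mathbf i\gamma}$ throughout $\hat{\mathcal X}_{\rm soc}$.

In a Gram representation of a point of $\hat{\mathcal X}_{\rm sdp}$, the vectors of $A,B,C$ are therefore $e^{\mathbf i\gamma},e^{-\mathbf i\gamma},e^{2\mathbf i\gamma}$ times one unit vector. Hence
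$$W_{jA}=e^{-\mathbf i\gamma}U_j,\qquad W_{jB}=e^{\mathbf i\gamma}U_j,\qquad s_j=y^{\mathsf H}(1+K^{-1}-\chi U_j),\tag{6}$$
with $|U_j|\le1$. Conversely, every such $U$ has a Gram representation. We use the last equation to define $U_j$ as a function of $s_j$ everywhere. On $\mathcal X$ we have $|U_j|=1$, and the two angle limits at $j$ say exactly that $U_j\in\Gamma$. This proves (N1).

For (N2), consider $\sum_k\rho_k(p_k+q_k)$ with $\rho_A=\rho_C=1$, $\rho_j=\lambda$ and $\rho_B=\lambda^2$. The lines at $C$ contribute constants. Each line $Aj$ or $jB$, oriented in this way, contributes a constant minus a positive multiple of
$$\operatorname{Re}\big[(e^{\mathbf i\alpha'}+\lambda e^{-\mathbf i\alpha'})W\big],\qquad\alpha'=\alpha-\pi/4>\gamma.$$
Choose $\lambda>0$ so that the coefficient of $W$ has argument $-\gamma$. After a shift and a scaling, the cost on $\hat{\mathcal X}_{\rm soc}$ is
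$$f_0=\sum_j\frac{[1-\operatorname{Re}(e^{-\mathbf i\gamma}W_{Aj})]+K[1-\operatorname{Re}(e^{-\mathbf i\gamma}W_{jB})]}{1+K},$$
which has the required properties.

For (N3), use (6). The negative gradients of $p_A,p_B,p_j$ with respect to $U_j$ have arguments
$$\alpha+\gamma,\qquad\alpha-\gamma,\qquad-\alpha-\arg\chi.$$
The gaps between these directions are $2\gamma$, $2\alpha-\gamma+\arg\chi$ and $\pi+2\mu-\gamma-\arg\chi$. All are less than $\pi$, by (5) and $\arg\chi<\gamma$.

Every vector in the plane is thus a strictly positive combination of the three gradients. So there are $c_A,c_B,c>0$ for which
$$c_Ap_A+c_Bp_B+c\sum_{j=1}^np_j+p_C+\sum_{\text{all }k}q_k\tag{7}$$
is constant on $\hat{\mathcal X}_{\rm sdp}$. Subtract that constant, and add a large multiple of the result to $F\circ U$. ∎

### C. Construction

Use orthogonal coordinates $(\xi,\zeta)$ on $\mathbb C$, defined by $e^{-\mathbf i\Theta}U=\xi-\mathbf i\zeta$. On $\Gamma$ they equal $(\cos\varphi,\sin\varphi)$, where $\varphi=\Theta-\theta\in[0,2\Theta]$. Put $\varphi_0=\arcsin\delta<\min(\Theta,\pi-\Theta)$. Define
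$$H(t)=\tfrac12t^2-\tfrac12\max(|t|-\delta,0)^2,\qquad g(U)=\xi-1+H(\xi-1)+H(\zeta).$$
The function $g$ is convex and $C^1$, and $|\nabla g-e^{\mathbf i\Theta}|\le\sqrt2\,\delta$. If $\Omega$ is the square $|\xi-1|,|\zeta|\le\delta$, then
$$2g(U)=|U|^2-1-\operatorname{dist}(U,\Omega)^2.$$
Consequently, along $\Gamma$:

- $g=0$ for $\varphi\in[0,\varphi_0]$.
- $g$ is strictly decreasing on $[\varphi_0,\Theta]$, where its derivative is $\delta\cos\varphi-\max(\cos\varphi,1-\delta)\sin\varphi$.
- $g\le-\beta$ on $[\Theta,2\Theta]$ for some constant $\beta>0$, since this compact arc misses $\Omega$.

Let $\sigma$ equal $0$ on $(-\infty,0]$, $10t^3-15t^4+6t^5$ on $[0,1]$, and $1$ on $[1,\infty)$. It is $C^2$ and strictly increasing on $[0,1]$, with $|\sigma'|\le2$ and $|\sigma''|\le6$. Set
$$u_j=\sigma(1-\zeta_j/\delta),\qquad Q=\{x\in\mathcal X:\varphi_j\le\varphi_0\text{ for all }j\}.$$
Then $u$ is a homeomorphism from $Q$ to the cube, and $Q^\circ$ is the relatively open set where all $\varphi_j<\varphi_0$.

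Let $\epsilon_0=\min(\delta^2/10,\beta/8)$, and define
$$F(U)=\sum_jg(U_j)+\frac{\epsilon_0}{R}\,\omega(u).$$
We show below that (N3) applies to $F$. Let $\tilde F$ be the resulting admissible cost, and put
$$f=\max(f_0,f_1),\qquad f_1=3n+\frac{8n}{\beta}\tilde F.\tag{8}$$

### D. Verification

*1) The cost is admissible.* The Hessian of $\omega(u)$ with respect to $\zeta$ has norm at most $10R/\delta^2$. Its $j$th row and column vanish unless $0<\zeta_j<\delta$, and in that range $H''(\zeta_j)=1$. Hence the $C^1$ function $F$ has a positive semidefinite Hessian outside finitely many hyperplanes, and is convex.

The term containing $\omega$ changes each $\nabla_jF$ by at most $2\epsilon_0/\delta\le\delta/5$. So (N3) applies. A maximum of two admissible costs is admissible, and all operations used are semialgebraic.

*2) Statements 1 and 2 hold.* On $\mathcal X$ we have $0\le f_0\le2n$. On $Q$ every $g(U_j)$ vanishes, so $f=f_1$. This gives statement 2 with $\kappa=8\epsilon_0/\beta$.

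If some $\varphi_j\ge\Theta$, then $F\le-7\beta/8$ and $f_1<0$. Thus $f=f_0$ near such a point. In particular $f(x^*)=0$. Statement 1 now follows from $f\ge f_0$ and (N2).

*3) Statement 3 holds.* Let $x\in\mathcal X\setminus Q^\circ$ with $x\ne x^*$. If some $\varphi_j\ge\Theta$, then $f=f_0$ near $x$, and moving a nonzero angle $\arg U_k$ toward zero lowers the cost.

Otherwise some $\varphi_j$ lies in $[\varphi_0,\Theta)$. Increasing it leaves $u_j=0$ and strictly lowers both $f_0$ and $f_1$. In neither case is $x$ a local optimum. This proves Theorem 2. ∎

## V. Applications to Certificates

In Theorems 3 and 4, the network may be $\mathcal S_n$ or $\mathcal M_n$, and $\hat{\mathcal X}$ may be either relaxation. Its diameter is $O(\sqrt n)$.

### A. Length of the Paths

**Theorem 3.** There are constants $c_1,c_2>0$ with the following property. For every $n\ge2$ and $0\le\tau\le c_1n^{-2}$, there is an admissible semialgebraic cost for which the relaxation is exact, a certificate exists, and the following hold.

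(a) If $\tau=0$, every certificate has a path of length at least $c_12^n$.

(b) If $\tau>0$, there is no spurious local optimum. Every certificate either has a path of length at least $c_12^n$, or has points $x,x'\in\hat{\mathcal X}$ with
$$\operatorname{dist}(x,\mathcal X)\le c_2\tau\sqrt n,\qquad\operatorname{dist}(x',\mathcal X)\ge c_1n^{-3/2},\qquad V(x')\le V(x).$$

In both cases there is a feasible point from which every path in $\mathcal X$ of non-increasing cost to the optimum has length at least $c_12^n$.

In (b), $\tau$ can be arbitrarily small on a fixed network. So short paths are incompatible with any two-sided comparison between $V$ and the distance to $\mathcal X$ that is uniform over these costs.

*Proof.* Define
$$\psi(t)=\frac15+\frac{3/5}{1+500(t-1/2)^2},\qquad r_j=u_{j+1}-\psi(u_j),\qquad\omega=\tau u_1+\sum_{j=1}^{n-1}r_j^2.$$
Then $1/5<\psi\le4/5$, $\psi(1/2)=4/5$, and $\psi(2/5)=\psi(3/5)=3/10$.

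Apply Theorem 2 with $R=R_0n$ for a large constant $R_0$. On $Q$ we get $f=3n+(\kappa/R_0)\omega$. By (8), the slope of $f$ in each line variable is $O(n)$, so its Lipschitz constant on $\hat{\mathcal X}$ is $O(n^{3/2})$.

*Local optima.* Suppose some $r_j\ne0$, and take the largest such $j$. Then $\partial\omega/\partial u_{j+1}=2r_j$, and moving $u_{j+1}$ toward $\psi(u_j)$ lowers $\omega$.

So all local minima on $(0,1]^n$ lie on the curve $r_1=\dots=r_{n-1}=0$. This curve is parametrized by $u_1\in[0,1]$, and $\omega=\tau u_1$ along it. For $\tau>0$ there is therefore no spurious local optimum. For $\tau=0$, the curve joins each spurious local optimum to $Q\setminus Q^\circ$ at constant cost, so each is pseudo. In both cases Lemma 1 gives a certificate.

*Paths near $\mathcal X$ are long.* Let $x_0$ be the point on the curve with $u_1=1$. Let $\eta=cn^{-3/2}$ for a small constant $c$. We claim that a path $h$ in $\hat{\mathcal X}$ from $x_0$ to $\mathcal X\setminus Q$ has length $\Omega(2^n)$ if
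$$f(h(t))\le f(x_0)\quad\text{and}\quad\operatorname{dist}(h(t),\mathcal X)\le\eta\quad\text{for all }t.\tag{9}$$

Nearest-point projection onto $\Gamma$ is continuous near $\Gamma$. Projecting each $U_j$ and using (N1) gives a path $\tilde h$ in $\mathcal X$ with the same endpoints and $\|\tilde h-h\|=O(\eta)$.

Until $\tilde h$ first leaves $Q^\circ$, it satisfies
$$\omega\le\tau+O(n^{3/2}\eta)\le1/100,$$
provided $c$ and $c_1$ are small. Hence $|r_j|\le1/10$, and $u_j\ge1/10$ for $j\ge2$. The path must therefore leave at $u_1=0$.

Say that a coordinate *crosses* during a time interval if it is at most $2/5$ at one end and at least $3/5$ at the other. The coordinate $u_1$ crosses. During any crossing, $u_j$ takes the values $2/5,1/2,3/5$ in this order or its reverse. At these three times $u_{j+1}$ is at most $2/5$, at least $7/10$, and at most $2/5$. Each crossing of $u_j$ thus contains two crossings of $u_{j+1}$.

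It follows that $u_n\circ\tilde h$ crosses on $2^{n-1}$ non-overlapping intervals. The function $u_n$ is Lipschitz in $W$ with a constant independent of $n$. For small $c$, the function $u_n\circ h$ therefore changes by at least $1/10$ on each interval. This proves the claim, and with it the last statement of the theorem.

*Certificates.* Let $x=(1-\lambda)x_0+\lambda x^*$. Take $\lambda=2\tau$ if $\tau>0$, and take $\lambda>0$ arbitrarily small if $\tau=0$. Then $x\notin\mathcal X$, because $|U_j|<1$. Also
$$f(x)\le(1-\lambda)(3n+\tau)<3n,\qquad\|x-x_0\|=O(\lambda\sqrt n)\le\eta,$$
where the last inequality holds for small $c_1$. In particular $h_x$ ends outside $Q$.

Prefix $h_x$ with the segment $[x_0,x]$. If the resulting path satisfies (9), then $L(h_x)=\Omega(2^n)$. Otherwise $h_x$ contains a point $x'$ at distance more than $\eta$ from $\mathcal X$, and $V(x')\le V(x)$. This proves (b).

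For (a), $V$ has a positive lower bound on the points at distance at least $\eta$ from $\mathcal X$. Since $V(x)\to0$ as $\lambda\to0$, the second alternative is impossible for small $\lambda$. ∎

### B. Deciding Whether a Certificate Exists

Choose $z$, $K$, $e^{\mathbf i\gamma}$ and $e^{\mathbf i\Theta}$ with rational coordinates. This is possible because rational points are dense in the unit circle. All coefficients in the construction can then be taken rational. A cost is given as an expression in rational constants, addition, multiplication, maximum and minimum.

**Theorem 4.** For either family, it is PSPACE-hard to decide whether a certificate exists, and PSPACE-hard to decide whether there is no genuine local optimum. This holds under the promise that the cost is admissible and that both relaxations are exact with the known unique optimum $x^*$.

*Proof.* Let $\Phi$ be a 3-CNF formula in $k$ variables, with no variable repeated in a clause. Its solution graph joins two satisfying assignments when they differ in one variable. Deciding whether every two solutions are connected in this graph is PSPACE-complete [14].

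For $b\in[0,1]^k$, let $N(b)$ be the multilinear extension of the number of violated clauses. It is a sum of one product for each clause. Its zero set is the union of the faces of the cube whose vertices are all solutions. The components of this set correspond to those of the solution graph.

Put $n=2k+1$ and $w_j=\sigma(1-2u_j)$. For $1\le i\le k$, put $b_i=\sigma(2u_i-1)$ and $b_i'=\sigma(2u_{k+i}-1)$. Define $\omega=\sigma(P)$, where
$$P=N(b)+N(b')+\sum_{j=1}^{2k}w_j+w_n\sum_{i=1}^k\big[b_i(1-b_i')+b_i'(1-b_i)\big].$$
We may take $R$ polynomial in the size of $\Phi$. The cost (8) can then be written in polynomial time. By Lemma 1 and [1, Theorem 1], a certificate exists exactly when there is no genuine local optimum.

*Suppose every two solutions are connected.* We join each point of the cube to the face $u_n=0$ without increasing $\omega$. If $P\ge1$, lower $u_n$ to zero. This cannot decrease $P$, so $\omega$ remains $1$. If $P<1$, proceed as follows.

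1. Raise every coordinate below $1/2$ to $1/2$. This preserves $b,b'$ and decreases all $w_j$ to zero.
2. By multilinearity, move the entries of $b,b'$ one at a time to $0$ or $1$ without increasing $P$. Now $P$ is an integer below $1$, so $b$ and $b'$ are solutions.
3. Move $b$ to $b'$ along edges of the solution graph, and then lower $u_n$ to zero. Throughout this step $P=0$.

By Theorem 2, the end of such a path is not a local optimum. If the path starts at a spurious local optimum, its last point of the initial cost is therefore not a local optimum. Hence every spurious local optimum is pseudo.

*Suppose two solutions $b,b'$ are not connected.* Choose a point representing them with all $u_j\ge1/2$. It has $\omega=0$, so it is a spurious local optimum.

Consider a path of constant cost from this point. While the path remains in $Q$, we have $P=0$. Thus $u_j\ge1/2$ for $j\le2k$, and $b,b'$ stay in different components of $\{N=0\}$. The last sum in $P$ is then positive, which forces $u_n\ge1/2$.

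The path therefore never leaves $Q^\circ$, and all its points are local optima. Its starting point is a genuine local optimum. ∎

### C. Regularity of the Lyapunov-like Function

The network $\mathcal M_1$ is a ring of four buses. By (6), its semidefinite relaxation is a planar convex set with coordinate $U=U_1$.

**Theorem 5.** On $\mathcal M_1$, with $\hat{\mathcal X}=\hat{\mathcal X}_{\rm sdp}$, there is an admissible semialgebraic sum of bus costs for which the relaxation is exact, there is no spurious local optimum, and a certificate exists. Moreover, there is a point $x_0\in\mathcal X$ such that, for every certificate whose function $V$ is $C^\infty$ in $U$ near $x_0$, the Taylor series of $V$ at $x_0$ is zero. In particular, $V$ cannot be polynomial or real-analytic.

*Proof.* Define
$$d=1-|U|^2,\qquad t=\tfrac14\operatorname{Im}(e^{-\mathbf i\Theta/2}U),\qquad G=t^3+\max(-2d,\ -d-t^2).$$
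The Hessian of $-d$ is $2I$. On the unit disc, those of $t^2$ and $t^3$ have norms at most $1/8$ and $3/32$. Hence $G$ is convex there.

On $\Gamma$ we have $G=\frac1{64}\sin^3(\theta-\Theta/2)$, which is strictly increasing in $\theta$ and negative at $U=1$. Choose $\Lambda>0$ with $3+\Lambda G(1)<0$, and let
$$\Psi(U)=\max\{1-\operatorname{Re}U,\ 3+\Lambda G(U)\}.$$
Extend $\Psi$ from the unit disc by $\min_{|U'|\le1}\{\Psi(U')+M|U-U'|\}$, where $M$ is a Lipschitz constant. The extension is convex, Lipschitz and semialgebraic. By (N3), adding an affine function gives an admissible cost equal to $\Psi$ on $\hat{\mathcal X}$. It is a sum of bus costs, since $U$ depends only on $s_1$.

The unique minimizer over $\hat{\mathcal X}$ is $U=1$. Along $\Gamma$ the cost strictly decreases for $\theta\le0$ and strictly increases for $\theta\ge0$. So the relaxation is exact and there is no spurious local optimum. Lemma 1 gives a certificate.

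Let $x_0$ be the point $U=e^{\mathbf i\Theta/2}$. The current limits at bus $1$ are slack there. Near $x_0$, the pair $(t,d)$ is an analytic coordinate system in which
$$\hat{\mathcal X}=\{d\ge0\},\qquad\mathcal X=\{d=0\},\qquad\Psi=3+\Lambda G.$$
Fix an irrational $\nu\in(1/3,1/2)$ and, within this neighborhood, a small region
$$\mathcal R=\{0\le d\le d_0,\ -d^\nu\le t\le t_0\}.$$

*Every certificate must use the left boundary.* Let $x$ be an interior point of $\mathcal R$ with $G(x)<0$. Then $G\le G(x)$ along $h_x$. Since $G\ge0$ on the bottom side $\mathcal R\cap\mathcal X$, the path must leave $\mathcal R$ through another side.

The top side and the part of the right side where $G\le0$ are compact and disjoint from $\mathcal X$. So $V$ has a positive lower bound on them. If $x$ is close to $x_0$, the path must therefore first meet the boundary on the curve $t=-d^\nu$.

*The leading term.* Suppose $V$ is $C^\infty$ near $x_0$ with a nonzero Taylor series. Since $\nu$ is irrational, exactly one nonzero term $c\,t^id^j$ minimizes the weight $m=i\nu+j$. As $V(x_0)=0$, we have $m>0$. Taylor's theorem gives
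$$V(t,d)=c\,t^id^j+o(d^m)\quad\text{as }d\downarrow0,\text{ uniformly for }|t|\le d^\nu.\tag{10}$$

Suppose $i\ge1$. Start at $(0,e)$ with $e>0$ small, where $G=-e$. The path reaches a point $(-d^\nu,d)$ with
$$-e\ge G\ge-d^{3\nu}-2d\ge-3d.$$
Thus $d\ge e/3$. Also $d\to0$ as $e\to0$, because $V(-d^\nu,d)\le V(0,e)\to0$ and $V$ is positive off $\mathcal X$. By (10),
$$(|c|+o(1))\,d^m=V(-d^\nu,d)\le V(0,e)=o(e^m),$$
which is a contradiction.

Suppose $i=0$, so that $c>0$. Start at $(\sqrt e,e)$, where $G=e^{3/2}-2e$. Since $\sqrt e\le e^\nu$, estimate (10) applies at this point. Before reaching the left boundary, the path passes through a point $(0,d)$, where $G=-d$. Hence $d\ge(2-\sqrt e)e$, and again $d\to0$. Now (10) gives
$$1\ge\frac{V(0,d)}{V(\sqrt e,e)}\ge(1+o(1))(2-\sqrt e)^m,$$
whose right side tends to $2^m>1$. This is also a contradiction.

The Taylor series is therefore zero. An analytic $V$ would then vanish near $x_0$, contrary to Definition 1. ∎

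## VI. Conclusion and Discussion

Table I summarizes the results for admissible costs and no lower bounds on injections.

**Table I. Thresholds and lower bounds**

| | Trees | Meshed, fixed magnitudes, no winding |
|---|---|---|
| No spurious local optimum | Angles at most $\pi/2+\mu$ | Angles at most $\mu$ |
| Threshold proved sharp | Every impedance | $\alpha>5\pi/12$ |
| Worst-case path length just above it | $\Omega(2^n)$ | $\Omega(2^n)$ |
| Deciding existence just above it | PSPACE-hard | PSPACE-hard |
| Analytic $V$ just above it | Not settled here | May not exist for $\hat{\mathcal X}_{\rm sdp}$ |

The radial certificate of [1] has straight paths and a polynomial function. Neither feature extends to meshed networks under the remaining hypotheses of that paper, even when exactness is assumed. The reason is visible in (7): just above the meshed threshold, a positive combination of injections can be constant, and monotonicity then places no restriction on the cost.

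These are worst-case results. Our costs are nonsmooth, and our meshes hold one bus at its smallest possible reactive injection. Whether the same lower bounds hold for linear costs, or for meshed networks with strictly feasible injection limits, remains open.
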